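# Universality of Convex Hulls for Bounded Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graph of a multilinear function over a box has a polyhedral convex hull. Belotti, Miller and Namazifar showed that this fails for $x_1x_2$ once the product is bounded. We determine how complicated such hulls can become. Every nonempty compact convex semialgebraic set is an affine image of a face of
$$\operatorname{conv}\{(x,f(x)) : x\in[0,1]^n,\ f(x)\ge 1/2\}$$
for some $n$ and some multilinear form $f$ of degree four with positive coefficients. These hulls need not be semidefinite representable, and linear optimization over them is $\exists\mathbb R$-complete. Four is the least possible degree: hulls of degree at most three cannot represent even the $3\times3$ positive semidefinite matrices of trace one.

The same universality holds for systems of bounded bilinear terms. It also holds for the system of all multilinear monomials in sufficiently many variables when only the full product is bounded. Finally, a system of bilinear terms has a second-order cone representable hull for all nonnegative boxes and all product bounds exactly when each component of its graph is a star or a triangle.

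*Keywords:* Global optimization, convex hulls, multilinear functions, second-order cone representations, spectrahedral shadows

## 1 Motivation

Fix a box with $0\le \ell_i<u_i$ for $i\in[n]=\{1,\dots,n\}$. Let $f$ be multilinear, that is, a polynomial that is affine in each variable. For $\ell_{n+1}<u_{n+1}$ we study the set
$$M_f=\{x\in\mathbb R^{n+1} : x_{n+1}=f(x_1,\dots,x_n),\ \ell_i\le x_i\le u_i,\ i=1,\dots,n+1\}.$$
We also study its term-by-term counterpart. Let $H$ be a family of subsets of $[n]$ of size at least two, called *terms*, with bounds $\ell_e<u_e$. Put
$$M_H=\Big\{(x,z) : \ell_i\le x_i\le u_i\ (i\in[n]),\ \ z_e=\prod_{i\in e}x_i,\ \ \ell_e\le z_e\le u_e\ (e\in H)\Big\}.$$
A bound on $x_{n+1}$ or $z_e$ is *trivial* if the box implies it.

Branch-and-bound solvers have to convexify these sets. Each nonlinear expression receives an auxiliary variable, which acquires bounds from constraints, propagation and branching. One would like to know which kinds of constraints describe the resulting hulls.

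We say that a convex set $C$ *represents* $K$ if $K$ is an affine image of the intersection of $C$ with an affine subspace. A set is *semidefinite representable* if some positive semidefinite cone $\mathbb S^k_+$ represents it. It is *second-order cone (SOC) representable* if a finite product of copies of $\mathbb S^2_+$ does. Both classes are closed under affine images, affine sections, products, and convex hulls of finite unions of compact members [5].

We say that $K$ *occurs in* $C$ if $K$ is an affine image of a face of $C$. In that case $C$ represents $K$.

When all bounds on function values are trivial, both hulls are polytopes (see [13]). Belotti, Miller and Namazifar [4] introduced nontrivial bounds on a product. They described the hull for $f=x_1x_2$ with infinitely many lifted tangent inequalities and began the study of higher degrees. Anstreicher, Burer and Park [2] gave SOC descriptions for $x_1x_2$, and Nguyen, Richard and Tawarmalani [11] treated other bivariate monomials. Santana and Dey [14] proved that one quadratic equation over a polytope has an SOC representable hull, which covers $M_f$ in degree two. Oh and Yang [12] recently studied upper bounds on products that share a variable.

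These results suggest that bounds add only a mild kind of curvature to a polytope. We show that in general they can add every kind. Let $K$ be any nonempty compact convex semialgebraic set.

* **One bounded function.** $K$ occurs in $\operatorname{conv}(M_f)$ for some multilinear form $f$ of degree four with positive coefficients (Theorem 4.1). This fails in degree three, even for the weaker relation "represents" (Theorem 4.4).
* **One bounded product.** Let $H$ contain all terms, with $n$ large enough in terms of $K$. Then $K$ occurs in $\operatorname{conv}(M_H)$ for *every* box and *every* bound strictly inside the range of $x_1\cdots x_n$, the other terms having trivial bounds (Theorem 3.2).
* **Bilinear terms.** $K$ occurs in $\operatorname{conv}(M_H)$ for some graph $H$ and some bounds (Theorem 3.3).

Since some compact convex semialgebraic sets are not semidefinite representable [16], none of these three families has semidefinite formulations in general, of any size.

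We also characterize the graphs for which the SOC representability of a single bounded product survives. The characterization extends to all $H$ in which no two variables of a term of degree at least three occur in exactly the same terms (Theorem 2.5).

Our negative results do not concern a single monomial taken alone. We do not decide whether $\operatorname{conv}(M_f)$ is always SOC representable in degree three.

Two elementary facts are used throughout. If an affine function $h$ is nonnegative on a compact set $S$, then $\operatorname{conv}(S\cap\{h=0\})$ is a face of $\operatorname{conv}(S)$. A face of a face is a face.

## 2 Conic descriptions for systems of products

Until Section 2.3, a *graph* is a family $H$ of terms of size two, and $B\subseteq H$ is the set of edges that may carry nontrivial bounds. A *linked pair* consists of two disjoint edges of $B$ joined by an edge of $H$.

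### 2.1 No linked pair

**Lemma 2.1** *For $0<\alpha\le\beta$, the convex hull of the arc $\{(t,t^{-1},t^{-2}) : \alpha\le t\le\beta\}$ is SOC representable.*

**Proof.** Assume $\alpha<\beta$. By the classical solution of the moment problem on an interval [10, Chapter III], the numbers $m_0,\dots,m_3$ are the moments $\int t^k\,d\nu$ of a nonnegative measure $\nu$ on $[\alpha,\beta]$ if and only if
$$\alpha\begin{pmatrix}m_0&m_1\\ m_1&m_2\end{pmatrix}\preceq\begin{pmatrix}m_1&m_2\\ m_2&m_3\end{pmatrix}\preceq\beta\begin{pmatrix}m_0&m_1\\ m_1&m_2\end{pmatrix}.$$
The measure $t^2d\nu$ is a probability measure exactly when $m_2=1$. So the hull is the set of $(m_3,m_1,m_0)$ that satisfy these inequalities with $m_2=1$. ∎

**Proposition 2.2** *Let $H$ be a graph with no linked pair, and let the bounds on the edges outside $B$ be trivial. Then $\operatorname{conv}(M_H)$ is SOC representable.*

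**Proof.** Let $(\bar x,\bar z)\in M_H$ be an extreme point of the hull. Call a vertex $i$ *free* if $\ell_i<\bar x_i<u_i$. Call $e\in B$ *tight* if $\bar z_e$ is positive and equal to one of its bounds. The *pattern* of the point records the non-free vertices, the tight edges, and the bound that each attains. There are finitely many patterns. Let $T$ be the graph of tight edges on $[n]$.

A free vertex $i$ is not isolated in $T$. Otherwise each product of $B$ that involves $x_i$ either lies strictly between its bounds or has its other factor equal to zero. Moving $x_i$ slightly in both directions would then give a segment in $M_H$ through $(\bar x,\bar z)$.

If a component of $T$ contains a non-free vertex or an odd cycle, the pattern determines $\bar x$ on it. Indeed, the products along an odd cycle determine $\bar x_i^2$ for a vertex $i$ of the cycle, and values propagate along tight edges by $\bar x_j=\bar z_{ij}/\bar x_i$.

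Every other component is bipartite and has an edge. It contains no path on four vertices, since that would give a linked pair. Hence it is a star. For the same reason, no edge of $H$ joins two of these stars.

Now keep the determined variables fixed. In each of these stars, give the center a value $t>0$ and give the leaf on edge $e$ the value $\bar z_e/t$. Every coordinate of $(x,z)$ then depends on at most one of the parameters $t$, and is a constant multiple of $t$, $1$, $t^{-1}$ or $t^{-2}$. The bounds therefore confine each parameter, separately, to an interval. This interval is a compact subset of $(0,\infty)$, because the center and the leaves are bounded above.

We obtain a subset of $M_H$ that contains $(\bar x,\bar z)$ and depends only on the pattern. It is an affine image of a product of arcs as in Lemma 2.1. Thus $\operatorname{conv}(M_H)$ is the convex hull of finitely many compact SOC representable sets. ∎

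The size of this formulation can be exponential in $n$.

### 2.2 An obstruction

Consider the two surfaces
$$\Gamma_1=\Big\{\Big(s,t,st,\frac1s,\frac1t\Big) : s,t\in[1,2]\Big\},\qquad \Gamma_0=\Big\{\Big(s,t,\frac ts,\frac1s,\frac1{st}\Big) : s,t\in[1,2]\Big\}.$$

We use the factorization theorem of Gouveia, Parrilo and Thomas [9] in the following form. If a convex body is SOC representable, then there are an integer $m$ and maps $A^r,B^r$ with values in $\mathbb S^2_+$ such that
$$h(p)=\sum_{r=1}^m\langle A^r(h),B^r(p)\rangle \tag{1}$$
for all points $p$ of the body and all affine functions $h$ that are nonnegative on it.

Magnifying the corner $s=t=1$ will produce the zero pattern that Fawzi [8] used for $\mathbb S^3_+$. The Ramsey argument that excludes this pattern follows Averkov [3].

**Lemma 2.3** *Neither $\operatorname{conv}(\Gamma_0)$ nor $\operatorname{conv}(\Gamma_1)$ is SOC representable.*

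**Proof.** Let $\theta\in\{0,1\}$, $\sigma=s-1$ and $\tau=t-1$. If $g$ is a linear combination of
$$1,\quad\sigma,\quad\tau,\quad\sigma\tau,\quad\sigma^2/s^\theta,\quad\tau^2/t,$$
then $s^{\theta-1}g$ is an affine function of the coordinates of $\Gamma_\theta$.

Fix $N$ and $0<\varepsilon\le1/N$. For integers $1\le i<j\le N$ put $w=\sigma+ij\tau$, $\rho=\varepsilon(i+j)$ and
$$g_{ij}=\frac{\sigma^2}{s^\theta}+2ij\,\sigma\tau+(ij)^2\frac{\tau^2}{t}-2\rho w+\rho^2(1+w).$$
Since $s^\theta\le1+w$ and $t\le1+w$, the first three summands add up to at least $w^2/(1+w)$. Therefore
$$g_{ij}\ \ge\ \frac{(w-\rho(1+w))^2}{1+w}\ \ge\ 0,$$
and $h_{ij}=\varepsilon^{-2}s^{\theta-1}g_{ij}$ is affine and nonnegative on $\Gamma_\theta$. For $k\in[N]$ let $p_k\in\Gamma_\theta$ be the point with $(\sigma,\tau)=(\varepsilon k,\varepsilon/k)$. As $\varepsilon\to0$,
$$h_{ij}(p_k)\ \longrightarrow\ S_{ij,k}=\frac{(k-i)^2(k-j)^2}{k^2}.$$

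Suppose that (1) holds. For each $\varepsilon$ and $r$, apply a congruence to the matrices $B^r(p_k)$ and the inverse congruence to the $A^r(h_{ij})$, so that $\Pi=\sum_kB^r(p_k)$ becomes an orthogonal projection. Then replace $A^r(h_{ij})$ by $\Pi A^r(h_{ij})\Pi$. The inner products do not change, and now
$$B^r(p_k)\preceq I,\qquad \operatorname{tr}A^r(h_{ij})\le\sum_kh_{ij}(p_k).$$
So all factors stay bounded as $\varepsilon\to0$. A convergent subsequence gives
$$S_{ij,k}=\sum_{r=1}^m\langle A^r_{ij},B^r_k\rangle$$
with matrices in $\mathbb S^2_+$, where $m$ does not depend on $N$.

Let $U_k^r\subseteq\mathbb R^2$ be the range of $B_k^r$. Color each pair $i<j$ by the dimensions of $U_i^r$, $U_j^r$ and $U_i^r+U_j^r$ for all $r$. For large $N$, Ramsey's theorem gives a monochromatic triple $i<j<k$.

For each $r$, either $U_i^r+U_j^r=\mathbb R^2$ or the three subspaces coincide. In both cases $U_k^r\subseteq U_i^r+U_j^r$. Since $S_{ij,i}=S_{ij,j}=0$, the matrix $A_{ij}^r$ vanishes on $U_i^r+U_j^r$, and hence on $U_k^r$. This gives $S_{ij,k}=0$, a contradiction. ∎

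The *trace* of a term $e$ on a set $W$ of variables is $e\cap W$.

**Lemma 2.4** *Suppose that three terms of a family $H$ have, on a set $W$ of three or four variables, the traces in one row of the table below. Then $\operatorname{conv}(M_H)$ is not SOC representable for some bounds. In row 1, only the terms with traces $12$ and $34$ need nontrivial bounds.*

| Row | Traces | Fixed terms | Variables in $W$ | Other terms |
|---|---|---|---|---|
| 1 | $12,\ 23,\ 34$ | $12,\ 34$ | $(1/s,\ s,\ t,\ 1/t)$ | $z_{23}=st$ |
| 2 | $123,\ 12,\ 23$ | $123$ | $(1/s,\ st,\ 1/t)$ | $z_{12}=t,\ z_{23}=s$ |
| 3 | $123,\ 23,\ 34$ | $123,\ 34$ | $(1/s,\ st,\ 1/t,\ t)$ | $z_{23}=s$ |
| 4 | $123,\ 14,\ 34$ | $123,\ 14$ | $(s,\ 1/(st),\ t,\ 1/s)$ | $z_{34}=t/s$ |

**Proof.** Give the bounds $[1,2]$ to the variables outside $W$, to the fixed terms, and to the two coordinates listed as $s$ and $t$. Give $[1/4,4]$ to the other variables in $W$, and trivial bounds to all remaining terms.

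Take the face on which the fixed terms and the variables outside $W$ equal their lower bound $1$. The points of $M_H$ on this face are those in the table, with $s,t\in[1,2]$. So $\operatorname{conv}(\Gamma_1)$ occurs in the hull in rows 1–3, and $\operatorname{conv}(\Gamma_0)$ occurs in row 4. Apply Lemma 2.3. ∎

### 2.3 Terms of any degree

A term *separates* two variables if it contains exactly one of them. Call $H$ *reduced* if any two variables that lie in a common term of size at least three are separated by some term. Every graph is reduced.

**Theorem 2.5**

(a) *Let $H$ be a graph and $B\subseteq H$. Then $\operatorname{conv}(M_H)$ is SOC representable for all boxes and all product bounds that are trivial outside $B$ if and only if there is no linked pair.*

(b) *Let $H$ be reduced. Then $\operatorname{conv}(M_H)$ is SOC representable for all bounds if and only if $H$ is a graph whose components are stars and triangles.*

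**Proof.** Part (a) is Proposition 2.2 together with row 1 of Lemma 2.4. The connected graphs without a path on four vertices are the stars and the triangle, so (a) with $B=H$ proves (b) for graphs.

It remains to find a row of the table when a reduced family has a term $A$ with $|A|\ge3$. We rename variables freely.

*Case 1: some term is a proper subset of $A$.* Take a minimal such term $C$, and a term $D$ that separates two of its variables, say $2\in C\setminus D$ and $3\in C\cap D$. By minimality, $D\not\subseteq C$.

If $D$ contains some $v\in A\setminus C$, then the traces of $A,C,D$ on $\{2,3,v\}$ form row 2. Otherwise take $1\in A\setminus C$ and $4\in D\setminus C$. Then $1\notin D$ and $4\notin A$, and we obtain row 3.

*Case 2: no term is a proper subset of $A$.* Take three variables $1,2,3\in A$. Choose a term that separates two of them, and a second term that separates the pair left unseparated by the first. Each of the two terms has a variable outside $A$. Up to symmetry, we can call them $C,D$ so that their traces on $\{1,2,3\}$ are one of the following.

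* *Traces $12$ and $23$.* This is row 2.
* *Traces $23$ and $3$.* Take $4\in D\setminus A$. If $4\notin C$, we obtain row 3. If $4\in C$, the traces on $\{2,3,4\}$ form row 2.
* *Traces $1$ and $3$.* If some $4\notin A$ lies in $C\cap D$, we obtain row 4. Otherwise take $v\in C\setminus A$ and $w\in D\setminus A$. The traces on $\{v,1,3,w\}$ form row 1. ∎

## 3 Results for $M_H$

From now on $K$ is a nonempty compact convex semialgebraic set. We start with a standard normal form.

**Lemma 3.1** *$K$ is an affine image of a compact set $X\subset\mathbb R^m$ that is the set of common real zeros of finitely many polynomials $q_i$ of degree at most two.*

**Proof.** A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities [6, Theorem 2.7.2]. So $K=\{g\ge0\}$ for a function $g=\max_i\min_jg_{ij}$ with polynomials $g_{ij}$.

This function can be computed from the coordinates and constants by finitely many additions, multiplications and absolute values. Introduce a variable for the result of each step. Express $w=|v|$ by $w^2=v^2$ and $w=r^2$, and express $g\ge0$ by $g=r^2$, each time with a new variable $r$. All equations have degree at most two. Their solution set is closed and projects onto $K$. It is bounded because $K$ is. ∎

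We call $X$ a *quadratic model* of $K$. Translating and scaling, we can place it inside any nonempty open subset of $\mathbb R^m$. Since $K$ is convex, it is also an affine image of $\operatorname{conv}(X)$.

The polynomial $\sum q_i^2$ is nonnegative and vanishes exactly on $X$, but it is not multilinear. The role of a bound is to create a face on which several variables are forced to be equal while their common value remains free. On that face, multilinear terms act as powers.

### 3.1 One bounded product

Let $H$ consist of all subsets of $[n]$ of size at least two. Suppose that one of the bounds on $z_{[n]}$ is a number $c$ with
$$\prod_i\ell_i<c<\prod_iu_i, \tag{2}$$
and that all other terms have trivial bounds.

Some interior point of the box has product $c$. After scaling the variables, this point is $\mathbf 1=(1,\dots,1)$ and $c=1$. The equation $z_{[n]}=1$ defines a face of $\operatorname{conv}(M_H)$, and every multilinear polynomial in $x$ is an affine function of $(x,z)$.

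Let $n\ge4m+4$. Arrange $4m$ of the variables in groups $x_{j1},\dots,x_{j4}$ for $j=1,\dots,m$. Split the other variables into four nonempty sets, and write $x_{01},\dots,x_{04}$ for the products over these sets. For $j=0,\dots,m$ put $y_j=(x_{j1}+\dots+x_{j4})/4$.

The polynomial $y_0y_1\cdots y_m$ is multilinear in $x$. When $z_{[n]}=1$, the inequality of arithmetic and geometric means gives
$$y_0y_1\cdots y_m\ \ge\ \prod_{j=0}^m(x_{j1}x_{j2}x_{j3}x_{j4})^{1/4}=1, \tag{3}$$
with equality if and only if $x_{j1}=\dots=x_{j4}$ for every $j$.

Pass to the face on which (3) is tight. At the points of $M_H$ on this face, every monomial $y^\alpha$ in $y=(y_1,\dots,y_m)$ with $1\le|\alpha|\le4$ equals the coordinate $\prod_{j\ge1} x_{j1}\cdots x_{j\alpha_j}$.

Let $Y$ be the compact semialgebraic set of values that $y$ takes at these points. It contains every $y$ near $\mathbf 1$. To see this, set $x_{jr}=y_j$ for $j\ge1$, give one variable in each of the four remaining sets the value $1/(y_1\cdots y_m)$, and set the rest to $1$. We conclude that
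$$V=\operatorname{conv}\{(y^\alpha)_{1\le|\alpha|\le4} : y\in Y\}$$
occurs in $\operatorname{conv}(M_H)$, where $Y\subset\mathbb R^m$ has nonempty interior.

**Theorem 3.2** *Let $H$ consist of all subsets of $[n]$ of size at least two. Let one bound $c$ on $z_{[n]}$ satisfy (2), and let all other terms have trivial bounds.*

(a) *There is an integer $n_0$, depending only on $K$, such that $K$ occurs in $\operatorname{conv}(M_H)$ whenever $n\ge n_0$.*

(b) *For $n\ge16$, the set $\operatorname{conv}(M_H)$ is not semidefinite representable.*

**Proof.** (a) Take a quadratic model $X\subset\mathbb R^m$, put $n_0=4m+4$, and place $X$ inside $Y$. Then $\sum q_i^2$ is a nonnegative affine function on $V$, and its zero face projects onto $\operatorname{conv}(X)$. The preimage of a face under an affine map is a face, so $K$ occurs in $\operatorname{conv}(M_H)$.

(b) Take $m=3$. By Scheiderer [16, Corollary 4.24], the closed convex hull of the vectors of nonconstant monomials of degree at most four, over any semialgebraic subset of $\mathbb R^3$ with nonempty interior, is not semidefinite representable. ∎

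Without the bounds on $z_{[n]}$, each of these hulls is a polytope.

### 3.2 Bounded bilinear products

A tight bound on a bilinear term is an inversion $vw=1$. As in Abrahamsen, Adamaszek and Miltzow [1], inversions and linear equations can express squares, because
$$\frac1t-\frac1{t+1}=\frac1{t^2+t}. \tag{4}$$

**Theorem 3.3** *$K$ occurs in $\operatorname{conv}(M_H)$ for some complete graph $H$ and some positive bounds.*

**Proof.** Place a quadratic model $X$, with coordinates $y$, in the open positive orthant. For each $t$ among the $y_i$ and the $y_i+y_j$, introduce variables for
$$t,\quad t+1,\quad \frac1t,\quad \frac1{t+1},\quad \frac1{t^2+t},\quad t^2+t.$$
By (4) they can be defined by linear equations and inversions. The equations $q_i=0$ become linear in them.

Thus $X$ is a projection of a compact set of positive vectors $v$, defined by inversions and linear equations $L_k(v)=0$. For each variable $v_i$ add two more, with $v_iw_i=w_iv_i'=1$. This forces $v'=v$.

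Choose a positive box containing all solutions, and let $H$ be the complete graph on all the variables. Give the products that appear in inversions the bounds $[1,2]$, and give the others trivial bounds. Take the face on which the former products equal $1$.

The function $\sum_kL_k(v)L_k(v')$ is affine in the coordinates of $M_H$. At the points of $M_H$ on this face it equals $\sum_kL_k(v)^2$. Its zero face therefore projects onto $\operatorname{conv}(X)$. ∎

## 4 Results for $M_f$

### 4.1 Degree four

The set $M_f$ has only one nonlinear coordinate, so the two successive faces used in Section 3.1 must be built into a single function. We do this by polarization.

Let $q_i$ be finitely many quadratic forms on $\mathbb R^m$, and put $s(y)=(y_1+\dots+y_m)/m$. Every monomial of degree four has a positive coefficient in $s^4$. So for small $\eta>0$ the same is true of
$$h(y)=s(y)^4-\eta\sum_iq_i(y)^2=\sum_{|\alpha|=4}h_\alpha y^\alpha .$$

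Take $n=4m$ variables in groups $x_{j1},\dots,x_{j4}$. Let $E_{j,k}$ be the average of the products of $k$ distinct variables of group $j$, with $E_{j,0}=1$, and put $y_j=E_{j,1}$. Define
$$f(x)=\sum_{|\alpha|=4}h_\alpha\prod_{j=1}^mE_{j,\alpha_j}.$$
This is a multilinear form of degree four with positive coefficients. For $x\ge0$, Maclaurin's inequalities $E_{j,k}\le y_j^k$ give
$$0\ \le\ f(x)\ \le\ h(y)\ \le\ s(y)^4. \tag{5}$$

If $f(x)=h(y)$, then the monomials $y_j^4$ force $E_{j,4}=y_j^4$, so the four variables in each group are equal. The converse is clear. Also, $h(y)=s(y)^4$ if and only if all $q_i(y)$ vanish.

Now let the box be $[0,1]^n$, and let $c>0$ be one of the two bounds on $x_{n+1}$. On the face $x_{n+1}=c$, the linear inequality $s(y)\ge c^{1/4}$ is valid by (5). By the equality cases, the face on which it is tight is affinely isomorphic to
$$\operatorname{conv}\{y\in[0,1]^m : s(y)=c^{1/4},\ q_i(y)=0\text{ for all }i\}. \tag{6}$$

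**Theorem 4.1** *For every nonempty compact convex semialgebraic set $K$ and every $\delta\in(0,1)$, there is a multilinear form $f:[0,1]^n\to[0,1]$ of degree four with positive coefficients such that $K$ occurs in $\operatorname{conv}(M_f)$ whenever $\ell_{n+1}$ or $u_{n+1}$ lies in $(0,1-\delta]$.*

**Proof.** Identify the space of a quadratic model $X$ with the hyperplane $s=1$ of some $\mathbb R^m$. Place $X$ so close to $\mathbf 1$ that it lies in $[0,(1-\delta)^{-1/4}]^m$. Homogenize its equations with $s$ to obtain quadratic forms $q_i$, and define $f$ as above. For $0<c\le1-\delta$, the set (6) is $c^{1/4}\operatorname{conv}(X)$. ∎

For an explicit example, let $y$ list the 15 independent entries of a symmetric $5\times5$ matrix, and let the $q_i$ be its $2\times2$ minors. For $0<c\le15^{-4}$, the set (6) is a compact base of the cone of completely positive $5\times5$ matrices. Its dual, the copositive cone, is not semidefinite representable [7], and semidefinite representability is preserved by duality. This gives a quartic multilinear form in 60 variables whose bounded hull has no semidefinite representation.

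With trivial bounds, a linear function attains its minimum over $M_f$ at a vertex of the box, so the decision problem is in NP. One bound makes it complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the existential theory of the reals.

**Corollary 4.2** *Given a multilinear form $f$ of degree four with positive rational coefficients, it is $\exists\mathbb R$-complete to decide whether some $x\in[0,1]^n$ satisfies $f(x)\ge1/16$ and $\sum_ix_i\le n/2$.*

**Proof.** Membership is clear. By [1], it is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $a=1$, $a+b=d$ and $ab=1$ has a solution with all variables in $[1/2,2]$.

Express each range by $(a-1/2)(2-a)=r^2$ with a new variable $r$. This gives a quadratic system whose real solutions $v$ all lie in $[-2,2]^{m-1}$. The substitution
$$y_j=1+\frac{v_j}{2m}\quad(j<m),\qquad y_m=1-\sum_{j<m}\frac{v_j}{2m}$$
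places these solutions in $[0,2]^m\cap\{s=1\}$.

The forms $q_i$, a suitable rational $\eta$, and $f$ can be computed in polynomial time. Since $s(y)=\frac1n\sum_ix_i$, inequality (5) shows that the required $x$ exists exactly when (6) is nonempty for $c=1/16$. This happens exactly when the system is solvable. ∎

### 4.2 Degree at most three

In lower degree there is an obstruction: a nonzero cubic polynomial on a line cannot have two double roots.

**Lemma 4.3** *Let $f$ be multilinear of degree at most three, with arbitrary bounds. The extreme points of $\operatorname{conv}(M_f)$ fall into finitely many classes such that any face containing two points of a class contains the whole class.*

**Proof.** If an extreme point has $\ell_{n+1}<x_{n+1}<u_{n+1}$, it lies over a vertex of the box, because $f$ is affine in each variable. Each such point is a class by itself. For each face $G$ of the box and each $c\in\{\ell_{n+1},u_{n+1}\}$, form the class of extreme points $(a,c)$ with $a$ in the relative interior of $G$.

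Let $(a,c)\ne(b,c)$ belong to such a class, and put $S=\{x\in G : f(x)=c\}$. We claim that $(a+b)/2$ lies in the relative interior of $\operatorname{conv}(S)$. Any face containing both points then contains $S\times\{c\}$, which proves the lemma.

Suppose the claim is false. Then some affine function $g$ is nonnegative on $S$, is not identically zero on $S$, and vanishes at $a$ and $b$. Since $a$ is in the relative interior of $G$, the convex set $G^-=\{x\in G : g(x)<0\}$ is nonempty. Its closure contains $G\cap\{g=0\}$. The function $f-c$ has no zero on $G^-$, so it does not change sign on $G\cap\{g=0\}$.

The line through $a$ and $b$ meets $G$ in a segment that lies in $\{g=0\}$ and has both points in its relative interior. So the restriction of $f-c$ to this line has double roots at $a$ and $b$. Having degree at most three, it vanishes identically. Then $(a,c)$ is not extreme, a contradiction. ∎

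We combine this lemma with a Ramsey argument on faces, of the kind used by Averkov [3] and Saunderson [15].

**Theorem 4.4** *Let $C$ be a finite Cartesian product of sets $\operatorname{conv}(M_f)$, each with $f$ multilinear of degree at most three and with arbitrary bounds. Then $C$ does not represent $\Omega=\{Z\in\mathbb S^3_+ : \operatorname{tr}Z=1\}$. In particular, the degree in Theorem 4.1 cannot be lowered.*

**Proof.** Suppose that $\Omega=\pi(C\cap L)$ for an affine map $\pi$ and an affine subspace $L$. For $k=1,2,\dots$ put $v_k=(1,k,k^2)^\top$, and choose $w_k\in C\cap L$ with $\pi(w_k)=v_kv_k^\top/\|v_k\|^2$.

By Carathéodory's theorem, each component of $w_k$ is a convex combination, with positive weights, of a fixed number of extreme points of the corresponding factor. Here repetitions are allowed. List all these points as $e_k^1,\dots,e_k^R$, where the index $r$ determines the factor.

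After passing to an infinite set of indices $k$, we may assume that the class of $e_k^r$ depends only on $r$. Color each pair $\{i,j\}$ by the set $\{r : e_i^r=e_j^r\}$, and take a monochromatic triple $i,j,k$.

Let $F$ be the smallest face of $C$ containing $\bar w=(w_i+w_j)/2$. It is a product of faces of the factors, and these faces contain all the points $e_i^r$ and $e_j^r$. They also contain each $e_k^r$. Indeed, either $e_i^r=e_j^r=e_k^r$, or $e_i^r\ne e_j^r$ and Lemma 4.3 applies. Hence $w_k\in F$.

Since $\bar w$ lies in the relative interior of $F$, the point $w=\bar w+\varepsilon(\bar w-w_k)$ belongs to $C\cap L$ for small $\varepsilon>0$. Let $\nu\ne0$ be orthogonal to $v_i$ and $v_j$. The vectors $v_i,v_j,v_k$ are linearly independent, so
$$\nu^\top\pi(w)\,\nu=-\varepsilon\,\frac{(\nu^\top v_k)^2}{\|v_k\|^2}<0.$$
This contradicts $\pi(w)\in\Omega$. ∎
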